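\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathcal R}
\newcommand{\GRD}{\mathit{GRD}}
\newcommand{\PG}{\mathit{PG}}
\newcommand{\terms}{\mathit{terms}}
\newcommand{\feeds}{\rightsquigarrow}

\title{Uniform Acyclicity Properties and Position Graphs with Unifiers:\\
A Short Proof of Chase Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acyclicity properties are sufficient conditions for termination of the chase
with existential rules. Baget, Garreau, Mugnier and Rocher stated that such a
property remains sufficient when it is tested on a smaller graph, their
position graph with unifiers. We give a short proof under three conventions:
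the property is uniform, meaning that it survives a syntactic unfolding of the
graph; empty unifiers are allowed along dependency paths; and, for the skolem
chase, dependencies are not filtered by usefulness. All five marking functions
of the original paper are uniform, and the statement is false if any one of
the conventions is simply dropped. The proof takes an infinite derivation with
a minimal set of rules and reads the required unifiers off its steps.
\end{abstract}

\section{INTRODUCTION}

Existential rules describe how new facts, possibly about unnamed individuals,
follow from known ones. One way of answering queries under such rules is to
compute these facts in advance, by the procedure called the \emph{chase}. As
the chase may run forever, one looks for conditions on the rules that make it
halt on all data.

Baget, Garreau, Mugnier and Rocher \cite{bgmr} express several of these
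conditions as the absence of marked cycles in a graph $\PG^F$ of positions in
rules. They then use rule dependencies and unifiers to remove edges, which
gives graphs $\PG^U\subseteq\PG^D\subseteq\PG^F$. Their main result
\cite[Theorem~3]{bgmr} says that a property which ensures termination when
tested on $\PG^F$ still does so when tested on $\PG^U$ or $\PG^D$. Its proof
builds a support graph over a breadth-first derivation, singles out two kinds
of edges, reorders the derivation, and combines unifiers over a family of
triggering paths.

\paragraph{Paper contributions.}
We prove the result without these constructions. Throughout, empty unifiers are
allowed along dependency paths, and the usefulness test on dependencies is
omitted for the skolem chase. It is kept for the restricted and core chases.

\emph{1. Infinite derivations.} If the skolem, restricted or core chase fails
to halt, then some infinite derivation uses only edges of $\PG^U$
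(Theorem~\ref{th:follow}). Indeed, an infinite derivation with a minimal set of
rules stays in one strongly connected component of the dependency graph. There,
a single path can visit the rules in the order in which they were applied, and
the derivation supplies the unifiers. This replaces the original argument.

\emph{2. Acyclicity properties.} We deduce the termination theorem for every
\emph{uniform} property, that is, every property preserved by a certain
unfolding of the graph (Theorem~\ref{th:main}). This includes all five marking
functions defined in \cite{bgmr}. The original proof takes the corresponding
step for granted.

Our statement is thus narrower than a literal reading of
\cite[Theorem~3]{bgmr}. That reading is false: Section~\ref{sec:limits} gives a
counterexample when uniformity, or either of the other two conventions, is
dropped. We use no lemma of \cite{bgmr}, and the proof imports only three
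standard facts about the chase.

\section{PRELIMINARIES}

An \emph{atomset} is a finite set of atoms over variables and constants.
Homomorphisms fix constants. A \emph{rule} $B\to H$ consists of two atomsets,
its \emph{body} and its \emph{head}. The variables shared by $B$ and $H$ form
its \emph{frontier}, and the other variables of $H$ are \emph{existential}.
Rule sets $\R$ are finite. Rules are implicitly renamed apart, and atoms in
different bodies or heads are treated as different occurrences. A homomorphism
from $B$ to an atomset $F$ is \emph{useful in $F$} if no extension of it maps
$H$ into $F$.

A \emph{derivation} from an atomset $F_0$ is a sequence of steps
$(R_i,\pi_i)$, $i\ge1$, with $R_i=(B_i\to H_i)\in\R$. The substitution $\pi_i$
maps $B_i$ into $F_{i-1}$ and sends the existential variables to distinct fresh
variables, the \emph{nulls of step $i$}. We put
\[
F_i=F_{i-1}\cup\pi_i(H_i),\qquad A_i=F_i\setminus F_{i-1}.
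\]
An existing null can enter a new atom only through a frontier variable. Hence:
\begin{equation}\tag{$*$}
\text{if a null of step $i$ occurs in $A_m$ with $m>i$, then it occurs in
$\pi_m(B_m)$.}
\end{equation}
A derivation is \emph{skolem} if no two steps apply the same rule with the same
image of the frontier. It is \emph{restricted} if the restriction of each
$\pi_i$ to $B_i$ is useful in $F_{i-1}$. Restricted derivations are skolem.

The \emph{chase variants} are the oblivious, skolem, restricted and core
chases. A variant \emph{halts for $\R$} if it halts on $(F,\R)$ for every
atomset $F$. To skolemize a rule $R$ with frontier $\vec x$, replace each
existential variable $z$ by $f^R_z(\vec x)$. Let $S(F,\R)$ be the closure of
$F$ under the skolemized rules. We use the following standard facts
\cite{fkmp,dnr,marnette}; see also \cite[Section~4.1]{go}.
\begin{itemize}
\item[(F1)] The skolem chase halts on $(F,\R)$ iff $S(F,\R)$ is finite, iff
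there is no infinite skolem derivation from $F$.
\item[(F2)] If the restricted or core chase does not halt on $(F,\R)$, there is
an infinite restricted derivation from $F$.
\item[(F3)] If some variant halts on $(F,\R)$, its result is a finite atomset
homomorphically equivalent to $S(F,\R)$, where functional terms are regarded as
variables.
\end{itemize}
A \emph{$C$-derivation} is a skolem derivation when $C$ is the skolem chase,
and a restricted derivation when $C$ is the restricted or core chase. It need
not be fair or breadth-first.

\section{KNOWN ACYCLICITY NOTIONS}\label{sec:known}

One line of work asks which rules can trigger which others
\cite{baget04,dnr,blms}. Another follows nulls from position to position, as in
weak acyclicity \cite{fkmp} and its extensions \cite{marnette,kr}. The two are
compared in \cite{grau}. We recall how \cite{bgmr} joins them, and fix our
conventions.

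\subsection{Rule dependencies}

Fix a chase variant $C$. A rule $R'$ \emph{depends on} $R$ if one application
of $R$ turns some atomset $E$ into an atomset $E'$ such that some homomorphism
maps the body of $R'$ into $E'$ but not into $E$. When $C$ is the restricted or
core chase, this homomorphism must also be useful in $E'$. (In \cite{bgmr},
usefulness is required for every $C$; see Example~\ref{ex:useful}.) The graph
$\GRD(\R)$ has an edge from $R$ to $R'$ when $R'$ depends on $R$. As in
\cite{bgmr}, paths in it may repeat rules.

A \emph{piece-unifier} of a body $B$ with a head $H$, renamed apart, is a
triple $(B',H',\mu)$ with $B'\subseteq B$, $H'\subseteq H$ and
$\mu(B')=\mu(H')$. The substitution $\mu$ must not identify an existential
variable of $H'$ with a constant, with another variable of $H'$, or with a
variable occurring in both $B'$ and $B\setminus B'$.\footnote{The text of
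\cite{bgmr} lists only the last prohibition. That choice can only enlarge
$\PG^U$, so our theorems cover it too.} The unifier is \emph{empty} if
$B'=H'=\emptyset$.

For $R=(B\to H)$ and $T\subseteq\terms(H)$, let $R[T]$ be $R$ with body atoms
$\mathit{fr}(t)$, $t\in T$, added, where $\mathit{fr}$ is a new predicate. The
effect is that no variable of $T$ is existential any longer. A piece-unifier
with the head of $R[T]$ is called a \emph{$T$-unifier} with $H$.

\begin{definition}[Agglomerated rule]\label{def:agg}
Let $R=Q_1,\dots,Q_n$ be a path in $\GRD(\R)$ that ends at a direct predecessor
of $R'$. Start with $T=\emptyset$. For $l=2,\dots,n$ in turn, choose a possibly
empty $T$-unifier $(B',H',\mu)$ of the body of $Q_l$ with the head of $R$, and
add $\terms(H')$ to $T$. The path is said to \emph{yield} the final set. An
\emph{agglomerated rule} for $(R,R')$ is a rule $R[T]$, where $T$ is a union of
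sets yielded by one or more such paths.
\end{definition}

The definition in \cite{bgmr} does not say whether empty unifiers may be chosen
here. Example~\ref{ex:empty} shows that they cannot be excluded.

\subsection{Position graphs}

We write $[a,k]$ for the $k$th position of an atom $a$. A position is
\emph{existential} if it holds an existential variable.

\begin{definition}[Position graphs]
A \emph{position graph} of $\R$ has the positions of all body and head atoms as
nodes. Within each rule, a body position holding a frontier variable $x$ has an
edge to every head position that holds $x$ or is existential. All other edges
are \emph{transitions} $[h,k]\to[b,k]$, where $h$ is a head atom of a rule $R$
and $b$ is a body atom of a rule $R'$ with the same predicate. Such a
transition belongs
\begin{itemize}
\item to $\PG^F(\R)$ always;
\item to $\PG^D(\R)$ if $\GRD(\R)$ has a nonempty path from $R$ to $R'$;
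\item to $\PG^U(\R)$ if the terms at $[h,k]$ and $[b,k]$ are identified by a
nonempty piece-unifier of the body of $R'$ with the head of an agglomerated
rule for $(R,R')$.
\end{itemize}
\end{definition}

An agglomerated rule for $(R,R')$ requires a nonempty path from $R$ to $R'$, so
$\PG^U(\R)\subseteq\PG^D(\R)$.

\begin{definition}[Acyclicity property]
An \emph{acyclicity property} $Y$ is given by a marking function, which assigns
a set of nodes $M(s)$ to each node $s$ of each position graph. A graph
\emph{satisfies $Y$} if no existential position $s$ lies on a cycle contained
in $M(s)$. A rule set $\R$ \emph{satisfies $Y^X$} if $\PG^X(\R)$ satisfies $Y$.
The property \emph{ensures the halting of $C$} if the $C$-chase halts for every
rule set that satisfies $Y^F$.
\end{definition}

For instance, the property $\mathit{wa}$ marks all nodes reachable from $s$.
Then $\mathit{wa}^F$ is weak acyclicity, so $\mathit{wa}$ ensures the halting
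of the skolem, restricted and core chases \cite{fkmp,marnette}.

\subsection{Earlier arguments}

The only earlier proof of the termination theorem known to us is in the
appendix of \cite{bgmr}. We keep its idea of obtaining a piece-unifier from the
homomorphisms of two rule applications. Reducing termination to strongly
connected components is classical \cite{baget04,dnr,grau}, and its sensitivity
to the definition of dependency was shown in \cite{msl}. The witness in
Lemma~\ref{lem:path} is essentially the usual one for a dependency; compare
\cite[Definition~8]{kiak}. Sequences of dependencies are used for other
criteria in \cite{kzy,kiak}.

The unfolding of Section~\ref{sec:unfold} draws on two known ideas. Spezzano
and Greco \cite{sg} rename predicates before applying a termination criterion.
Grahne and Onet \cite{go} add a head atom recording the frontier, and consider
criteria closed under this \emph{semi-enrichment}. Our extra atom records the
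existential variables as well, which takes care of the core chase.

\section{LOCATING AN INFINITE DERIVATION}

In this section $C$ is the skolem, restricted or core chase. Given a position
graph $G$, a head atom $h$ and a body atom $b$, write $h\feeds_G b$ if they
have the same predicate and $G$ contains $[h,k]\to[b,k]$ for every $k$.

\begin{definition}[Following a graph]
A derivation \emph{follows $G$} if $h\feeds_G b$ whenever $h\in H_i$,
$b\in B_j$ and $\pi_j(b)=\pi_i(h)\in A_i$.
\end{definition}

We begin by relating steps to dependencies. Write $i\prec j$ if $\pi_j(B_j)$
contains an atom of $A_i$ or a null of step $i$. This implies $i<j$.

\begin{lemma}\label{lem:path}
If $i\prec j$ in a $C$-derivation, then $\GRD(\R)$ has a nonempty path from
$R_i$ to $R_j$.
\end{lemma}

\begin{proof}
We use induction on $j-i$. Let $E=F_{i-1}\cup(\pi_j(B_j)\setminus A_i)$.

Suppose that an atom of $E$ contains a null of step $i$. This atom lies in
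$\pi_j(B_j)\cap A_m$ for some $i<m<j$. By $(*)$ we have $i\prec m\prec j$, and
the induction hypothesis applies twice.

Otherwise the nulls of step $i$ are fresh for $E$. So step $i$ can be performed
on $E$, and it gives $E'=E\cup A_i$. The set $\pi_j(B_j)$ is contained in $E'$.
It is not contained in $E$, because $i\prec j$ and $E$ has no atom of $A_i$ and
no null of step $i$. Finally $E'\subseteq F_{j-1}$, so usefulness in $F_{j-1}$
implies usefulness in $E'$. Thus $R_j$ depends on $R_i$.
\end{proof}

Inside a strongly connected component, one path is enough to build the
agglomerated rule.

\begin{lemma}\label{lem:scc}
A $C$-derivation whose rules lie in one strongly connected component of
$\GRD(\R)$ follows $\PG^U(\R)$.
\end{lemma}

\begin{proof}
Let $\pi_j(b)=\pi_i(h)\in A_i$, with $h\in H_i$ and $b\in B_j$. For $i<l\le j$,
record what step $l$ takes from step $i$:
\[
B'_l=\{a\in B_l:\pi_l(a)\in A_i\},\quad
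H'_l=\{a\in H_i:\pi_i(a)\in\pi_l(B'_l)\},\quad
T_l=\bigcup_{i<m<l}\terms(H'_m).
\]
Let $\mu_l$ act as $\pi_l$ on $B'_l$ and as $\pi_i$ on $H'_l$. Since
$A_i\subseteq\pi_i(H_i)$, we have $\mu_l(B'_l)=\mu_l(H'_l)$.

We claim that $(B'_l,H'_l,\mu_l)$ is a $T_l$-unifier with $H_i$. Let $z$ be an
existential variable of $R_i$ occurring in $H'_l$. The null $\nu=\pi_i(z)$ is
neither a constant nor the image of another variable of $H_i$. It remains to
show that $z\in T_l$ if $\nu$ occurs in $\pi_l(B_l\setminus B'_l)$. In that
case $\nu$ occurs in some $A_m$ with $i<m<l$. Take the least such $m$. By
$(*)$, some atom of $\pi_m(B_m)$ contains $\nu$, and by minimality this atom is
in $A_i$. It is therefore the image of an atom of $H'_m$, which must contain
$z$. So $z\in T_l$, and the claim holds.

By Lemma~\ref{lem:path} there is a nonempty path from $R_i$ to $R_j$. Hence any
two rules of the component, equal or not, are joined by a nonempty path.
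Concatenate such paths from $R_i$ to $R_{i+1}$, from $R_{i+1}$ to $R_{i+2}$,
and so on up to $R_j$, and delete the last vertex. Choose $\mu_l$ at the
junction $R_l$ for $i<l<j$, and the empty unifier elsewhere. This path yields
$T_j$, so $R_i[T_j]$ is an agglomerated rule for $(R_i,R_j)$. The $T_j$-unifier
$\mu_j$ identifies $b\in B'_j$ with $h\in H'_j$, which gives all transitions
$[h,k]\to[b,k]$.
\end{proof}

A minimal choice now provides a derivation to which Lemma~\ref{lem:scc}
applies.

\begin{theorem}\label{th:follow}
Let $C$ be the skolem, restricted or core chase, with dependencies and
agglomerated rules as in Section~\ref{sec:known}. If the $C$-chase does not
halt for $\R$, then some infinite $C$-derivation follows $\PG^U(\R)$.
\end{theorem}

\begin{proof}
Infinite $C$-derivations exist by (F1) or (F2). Among them, over all initial
atomsets, choose one whose set $K$ of applied rules is minimal. Let $R\in K$.
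It is applied infinitely often, since otherwise a tail of the derivation would
contradict minimality.

Keep only the steps whose rule has a path, possibly empty, to $R$ in
$\GRD(\R)$. By Lemma~\ref{lem:path}, every atom used by a kept step is in $F_0$
or was created by a kept step. So the kept steps form an infinite derivation.
It is a $C$-derivation, since we have only removed steps and atoms. By
minimality it applies every rule of $K$, so every rule of $K$ has a path to
$R$. As $R\in K$ was arbitrary, Lemma~\ref{lem:scc} applies.
\end{proof}

\section{TRANSFERRING ACYCLICITY PROPERTIES}\label{sec:unfold}

The last step of the proof in \cite{bgmr} assumes that an infinite derivation
cannot stay within a graph satisfying $Y$. If this is granted for
$C$-derivations, Theorem~\ref{th:follow} completes the proof. However, the
stated hypothesis on $Y$ concerns only the graphs $\PG^F$. To use it, we present
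an arbitrary position graph as the graph $\PG^F$ of another rule set, up to
duplicated head positions and dead ends.

\begin{definition}[Unfolding, uniform property]
Let $G$ be a position graph of $\R$. Give each body atom $b$ a new predicate
$p_b$. For an atom $a$ with the same predicate as $b$, let $a^b$ be $a$ with
its predicate replaced by $p_b$. The \emph{unfolding} $\R^G$ replaces each rule
$R=(B\to H)$, with frontier $\vec x$ and existential variables $\vec z$, by
\[
\{b^b: b\in B\}\ \to\ \{h^b: h\in H,\ h\feeds_G b\}\cup\{m_R(\vec x,\vec z)\}.
\]
Here $m_R$ is a new predicate, and on the right $b$ ranges over all body atoms
of $\R$. A property $Y$ is \emph{uniform} if $\PG^F(\R^G)$ satisfies $Y$
whenever $G$ does.
\end{definition}

Uniformity is a syntactic condition that does not refer to the chase. Every
path of $\PG^F(\R^G)$ projects to a path of $G$, so the unfolding gives marks
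no new route. This is the reason for the next proposition, which is checked in
the appendix.

\begin{proposition}\label{prop:uniform}
The properties given by the markings $\mathit{wa}$, $\mathit{fd}$,
$\mathit{ar}$, $\mathit{ja}$ and $\mathit{swa}$ of \cite{bgmr} are uniform.
\end{proposition}

On the other hand, the unfolding retains the derivations that follow $G$.

\begin{lemma}\label{lem:unfold}
If an infinite skolem derivation follows a position graph $G$ of $\R$, then no
chase variant halts for $\R^G$.
\end{lemma}

\begin{proof}
We may replace the variables of $F_0$ by new constants. Let $F$ consist of all
atoms $a^b$ with $a\in F_0$. The same substitutions $\pi_1,\pi_2,\dots$,
applied to the unfolded rules, form a derivation from $F$. Indeed, let
$b\in B_j$. If $\pi_j(b)\in F_0$, then $\pi_j(b^b)\in F$. Otherwise
$\pi_j(b)=\pi_i(h)\in A_i$ for some $i<j$ and $h\in H_i$. Then $h\feeds_G b$,
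so step $i$ has added $\pi_i(h^b)=\pi_j(b^b)$. Frontiers are unchanged, so this
derivation is skolem, and $S=S(F,\R^G)$ is infinite by (F1).

Every endomorphism $g$ of $S$ is the identity, by induction on the depth of
terms. It fixes constants. A term $f^R_z(\vec t\,)$ of $S$ occurs in an atom
$m_R(\vec t,\dots)$, the only $m_R$-atom of $S$ that begins with $\vec t$. So
if $g$ fixes $\vec t$, it fixes this atom and this term. Hence $S$ is not
homomorphically equivalent to a finite atomset, and (F3) concludes.
\end{proof}

We can now prove the termination theorem.

\begin{theorem}\label{th:main}
Let $Y$ be a uniform acyclicity property that ensures the halting of a chase
variant $C$, with dependencies and agglomerated rules as in
Section~\ref{sec:known}. If a position graph $G\supseteq\PG^U(\R)$ of $\R$
satisfies $Y$, then the $C$-chase halts for $\R$. In particular, it halts for
every rule set that satisfies $Y^U$ or $Y^D$.
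\end{theorem}

\begin{proof}
The variant $C$ is not the oblivious chase. That chase does not halt for the
rule $p(x,y)\to p(x,z)$, which satisfies $Y^F$ because its existential position
lies on no cycle.

Suppose that the $C$-chase does not halt for $\R$. By Theorem~\ref{th:follow},
an infinite skolem derivation follows $G$. By Lemma~\ref{lem:unfold}, the
$C$-chase does not halt for $\R^G$. But $\R^G$ satisfies $Y^F$ by uniformity, a
contradiction.
\end{proof}

\section{LIMITS OF THE STATEMENT}\label{sec:limits}

The examples below are not part of the proof. Each of the first three drops one
convention and keeps the other two. The letters $c$ and $d$ denote constants.

\begin{example}[Arbitrary markings]
Let $\R_0$ consist of
\[
a(x)\to p(x,y),\qquad p(u,v),q(v)\to a(v),\qquad e(x,y)\to e(y,z).
\]
Let $Y$ mark as $\mathit{wa}$ does, except that in the graphs of $\R_0$ the
positions of the third rule get the empty marking. The first two rules still
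give a marked cycle in $\PG^F(\R_0)$. So $Y^F=\mathit{wa}^F$, and $Y$ ensures
the halting of the skolem chase. No rule depends on the first one, so $\R_0$
satisfies $Y^D$ and $Y^U$. Yet no variant halts on $\{e(c,d)\}$. Some
hypothesis relating the markings of different graphs is therefore needed. We do
not claim that uniformity is the weakest one.
\end{example}

\begin{example}[Usefulness and the skolem chase]\label{ex:useful}
Take the rule $p(x)\to r(x,y),r(y,y),p(y)$ of \cite[Example~3]{nmr}. After an
application that creates the null $\nu$, the only new homomorphism sends $x$ to
$\nu$. It extends by $y\mapsto\nu$, so it is not useful. If usefulness is
required, the dependency graph has no edge and $\mathit{wa}^U$ holds. Yet the
skolem chase does not halt on $\{p(c)\}$.
\end{example}

\begin{example}[Empty unifiers]\label{ex:empty}
Consider
\[
\begin{array}{ll}
R_1: a(x)\to p(x,z),q(z), & R_2: q(u)\to s(u),\\
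R_3: s(u)\to t(u), & R_4: p(x,v),t(v)\to r(x,y),a(y).
\end{array}
\]
The only direct predecessor of $R_4$ is $R_3$, whose body has no nonempty
unifier with the head of $R_1$. If empty unifiers are excluded from
Definition~\ref{def:agg}, there is no agglomerated rule for $(R_1,R_4)$, and no
edge of $\PG^U$ enters $[p(x,v),1]$. A cycle through an existential position
would have to visit this node, so $\mathit{wa}^U$ holds. Yet the skolem chase
of $\{a(c)\}$ contains an infinite $r$-path and no $r$-cycle. By (F3), no
variant halts.
\end{example}

The last example explains why Lemma~\ref{lem:scc} is confined to one component.
The appendix of \cite{bgmr} asserts that $\PG^U$ is \emph{correct}, in the
sense that it contains the transitions used by breadth-first derivations. This
fails between components, even with empty unifiers.

\begin{example}[Transitions between components]
Consider
\[
\begin{array}{ll}
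R_1: a(x)\to p(y,z,w),q(y),r(z), & R_4: p(y,z,w),q'(y),r'(z)\to s(w),\\
R_2: q(y)\to q'(y), & R_5: p(y,z,w),s(w)\to t(w).\\
R_3: r(z)\to r'(z), &
\end{array}
\]
From $\{a(c)\}$, the rule $R_5$ uses the $p$-atom created by $R_1$. The paths
from $R_1$ to a direct predecessor of $R_5$ are $R_1,R_2,R_4$ and
$R_1,R_3,R_4$. On each, only the empty unifier is available at $R_4$, so they
yield at most $\{y\}$ and $\{z\}$. Thus $w$ is existential in every
agglomerated rule for $(R_1,R_5)$, and $\PG^U$ has no transition from $R_1$ to
$R_5$.
\end{example}

\section{CONCLUSION}

To prove termination, $\PG^U$ need not account for every derivation. It is
enough that it accounts for one infinite derivation whenever there is one, and
a derivation with a minimal set of rules serves this purpose. With the
conventions of Section~\ref{sec:known}, this gives the termination theorem for
all uniform properties.

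We have not revisited the strictness and complexity results of \cite{bgmr}, nor
its extensions of model-summarizing acyclicity, for which it defines no marking
function. It would be natural to try the same argument on its refinement by
compatible cycles and on rules with negation.

\section*{Appendix}

\paragraph{Proposition~\ref{prop:uniform}}
\emph{The properties given by the markings $\mathit{wa}$, $\mathit{fd}$,
$\mathit{ar}$, $\mathit{ja}$ and $\mathit{swa}$ of \cite{bgmr} are uniform.}

\medskip
We first recall these markings. In each, $M(s)$ is the least set that contains
the direct successors of $s$ and is closed under some of the following clauses.
\begin{itemize}
\item[(a)] Mark the direct successors of a marked node.
\item[(b)] Mark the direct successors of a marked head position.
\item[(c)] If all body positions of a body variable $v$ are marked, mark the
direct successors of the positions of $v$. For this clause, a position counts
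as marked if some marked position holds $v$ at the same predicate and index.
\item[(d)] Mark the direct successors of every existential position.
\end{itemize}
Weak acyclicity ($\mathit{wa}$) uses (a). Joint acyclicity ($\mathit{ja}$) uses
(b) and (c), and the argument-restricted marking ($\mathit{ar}$) adds (d).
Super-weak acyclicity ($\mathit{swa}$) uses (c), and (b) restricted to edges
between unifiable atoms. The finite-domain marking ($\mathit{fd}$) uses (c) and
(a), except that (a) may not mark $s$ itself.

\begin{proof}
Let $G'=\PG^F(\R^G)$. Define $\varphi:G'\to G$ by $\varphi([a^b,k])=[a,k]$, and
send each position of $m_R(\vec x,\vec z)$ to a head position of $R$ holding
the same variable. The map $\varphi$ preserves terms, head positions and
existential positions, and it is a bijection on body positions. So it preserves
the edges within rules. The transitions of $G'$ are the edges
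$[h^b,k]\to[b^b,k]$ with $h\feeds_G b$. So $\varphi$ preserves them too,
together with the argument lists of their two atoms. Positions that share a
predicate and an index in $G'$ have images that do so in $G$.

Let $s'$ be an existential position of $G'$ on a cycle contained in $M(s')$,
and let $s=\varphi(s')$. We show that $\varphi(M(s'))\subseteq M(s)$. By the
previous paragraph, $\varphi$ sends direct successors of $s'$ to direct
successors of $s$, and every use of a clause in $G'$ to a use of the same
clause in $G$. For $\mathit{wa}$, $\mathit{ar}$, $\mathit{ja}$ and
$\mathit{swa}$, the inclusion follows by induction on the construction of
$M(s')$.

For $\mathit{fd}$, the marking of a node consists of all nodes reachable from
it, except possibly the node itself. So it suffices to show that $s\in M(s)$.
The node $s'$ can only have been marked by (c). The premise of that use of (c)
involves non-existential positions reachable from $s'$. Their images are
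reachable from $s$ and differ from $s$, so they belong to $M(s)$. Hence (c)
marks $s$.

In all five cases the cycle maps to a closed walk through $s$ inside $M(s)$,
and this walk contains a cycle through $s$. Thus, if $G'$ does not satisfy $Y$,
neither does $G$.
\end{proof}

\end{document}
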